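\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\title{A Short Convergence Proof of Gossip Dual Averaging\\ for Pairwise Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip dual averaging lets the nodes of a network minimize a regularized average of pairwise losses by exchanging messages with one neighbor at a time. Colin, Bellet, Salmon and Cl\'emen\c{c}on (2016) bound its error by the sum of the centralized rate, a network term and a bias term. We give a short, self-contained proof based on one potential, the mean of the optimal values of the local proximal problems. Gossip raises this potential by an amount that offsets the disagreement between the local iterates, and the regularizer telescopes along with it. We obtain the original bound, with its constants, for the error averaged over the nodes. For all nodes simultaneously, we obtain it with the network term multiplied by $3+\log n$, where $n$ is the number of nodes. The original statement claims the bound for each node without such a factor. We show that this claim is false and that the order $\log n$ is optimal. The asynchronous theorem of the same paper follows from the same argument, with a better rate.
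\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks of sensors, phones and other connected devices often have to fit a common model to their data without a coordinator. \emph{Gossip protocols} \citep{Boyd2006} suit this task, since each step involves a single pair of neighbors. For an objective that is an average of local convex functions, \citet{Duchi2012} combined them with dual averaging \citep{Nesterov2009,Xiao2010} and related the rate of convergence to the spectral gap of the network.

\citet{Colin2016} extended the method to losses that depend on \emph{pairs} of observations, as in ranking and metric learning. Observations then have to travel through the network, and the local gradient estimates are biased. Their main result (Theorem~1 there) bounds the error of the synchronous algorithm by $C_1(T)+C_2(T)+C_3(T)$, where $C_1$ is the centralized rate, $C_2$ depends on the spectral gap and $C_3$ measures the bias.

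The analyses known to us follow the plan of \citet{Duchi2012}. One introduces a virtual iterate $\omega(t)$ driven by the mean dual variable, proves a centralized regret bound for it, estimates the deviation of the dual variables from their mean, and transfers the bound to the true iterates. In \citet{Colin2016}, this takes two imported lemmas on a conjugate function, a regret lemma, the decomposition theorem of \citet{Duchi2012} and a lemma on products of random matrices. \citet{Colin2026} show by a mixing argument that the bias vanishes, again adding a disagreement term to a centralized estimate. \citet{Liu2021} use a virtual iterate for a variant with gradient tracking, and point out that a non-smooth regularizer obstructs the transfer in their setting.

In this paper, we work with the true iterates. Each node computes its iterate by minimizing a strongly convex function, and we follow the mean of the $n$ minimum values. When two nodes gossip, they average their functions. The minimum of an average of strongly convex functions exceeds the average of their minima, by at least a multiple of the squared distance between the minimizers. One telescoping sum (Lemma~\ref{lem:potential}) therefore controls the regret, the regularizer and the disagreement together. No conjugate function and no centralized theorem is needed. The virtual iterate appears only at the end, because $C_3$ is written in terms of it.

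The original theorem cannot be proved exactly as printed. Apart from a sign convention, it asserts the bound for each fixed node, whereas its proof controls only the average deviation of the nodes \citep[Lemma~4]{Colin2016}. Proposition~\ref{prop:lower} shows that the assertion for a fixed node fails by a factor of order $\log n$. We prove the bound with unchanged constants on average over the nodes, and with this necessary factor for the worst node. For comparison, the per-node bounds of \citet{Duchi2012} carry a factor of order $\log(Tn)$.

Several ingredients are classical. Telescoping optimal values is how centralized dual averaging is analyzed \citep{Nesterov2009,Xiao2010,McMahan2017}. Sums of local potentials are used for primal consensus methods by \citet{Nedic2010} and \citet{Lu2011}, and \citet{Yuan2016} view mixing as a quadratic penalty on disagreement. The spectral inequality \eqref{eq:gap} is from \citet{Boyd2006}. Splitting the past at the mixing time, which we do for the worst node, is from \citet{Duchi2012}. Our contribution is to run the dual averaging telescope on all the nodes at once and to keep the gain that gossip produces in it.

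Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:main} contains the main theorem with its complete proof, followed by the asynchronous statement. Section~\ref{sec:conclusion} concludes. The appendices, which the main theorem does not use, prove the lower bound and the asynchronous result.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and Notation}

Let $\cG=([n],E)$ be a connected simple graph with $n\ge3$ nodes and Laplacian $L(\cG)$. This covers all connected non-bipartite simple graphs. As in \citet{Colin2016}, $E\subseteq[n]\times[n]$ contains both orientations of each edge. At iteration $t$, a pair $(a,b)\in E$ is drawn uniformly and independently of the past, and we set
\[
W_t=I_n-\tfrac12(e_a-e_b)(e_a-e_b)^\top,
\qquad
W(\cG)=\bbE[W_t]=I_n-\frac{L(\cG)}{|E|}.
\]
The matrix $W_t$ is a doubly stochastic orthogonal projection. Let $\lambda<1$ be the second largest eigenvalue of $W(\cG)$, and let $\kappa=1/(1-\sqrt\lambda)$. Since $W(\cG)$ has trace $n-1$, we have $\lambda\ge(n-2)/(n-1)\ge1/2$.

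An \emph{array} is a random family $u=(u_1,\dots,u_n)$ of vectors of $\bbR^d$, and $\bar u^n=\frac1n\sum_ku_k$ is its mean. Matrices act on the node index, and a single vector is identified with a constant array. We write $\|\cdot\|$ for the Euclidean norm, and we include the expectation in the inner product of arrays:
\[
\ip uv=\bbE\Big[\frac1n\sum_{k}u_k^\top v_k\Big],\qquad \nn u^2=\ip uu .
\]
For any arrays $u$ and $v$,
\begin{equation}
\label{eq:pyth}
\bbE\Big[\frac1n\sum_{k,l}(W_t)_{kl}\|v_k-u_l\|^2\Big]=\nn{v-W_tu}^2+\nn{u-W_tu}^2,
\end{equation}
since both sides equal $\nn u^2+\nn v^2-2\ip v{W_tu}$. If $u$ depends only on the edges drawn before iteration $t$, then $\nn{u-W_tu}^2=\ip u{(I_n-W(\cG))u}$. Hence
\begin{equation}
\label{eq:gap}
\nn{u-W_tu}^2\ge(1-\lambda)\nn{u-\bar u^n}^2,
\qquad
\nn{W_tu-\bar u^n}\le\sqrt\lambda\,\nn{u-\bar u^n},
\end{equation}
the two forms being equivalent by Pythagoras' theorem.

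\subsection{Problem Statement}

Node $k$ holds an observation $x_k$. Each loss $f(\cdot\,;x_k,x_l):\bbR^d\to\bbR$ is convex and $L_f$-Lipschitz. Differentiability is not needed, and $\nabla$ may denote any fixed choice of subgradient. The regularizer $\psi:\bbR^d\to[0,+\infty]$ is convex and lower semicontinuous, with $\psi(0)=0$. The network seeks to minimize
\[
R_n(\theta)=\frac1n\sum_{k=1}^nf_k(\theta)+\psi(\theta),
\qquad
f_k=\frac1n\sum_{l=1}^nf(\cdot\,;x_k,x_l),
\]
and $\theta^*$ denotes a minimizer.

\subsection{The Dual Averaging Operator}

Let $(\gamma(t))_{t\ge1}$ be positive and non-increasing. With the conventions $\gamma(0)=\gamma(1)$ and $0\cdot\psi=0$, define
\[
\pi_t(z)=\argmin_{\xi\in\bbR^d}F_t(z;\xi),
\qquad
F_t(z;\xi)=\frac{\|\xi\|^2}{2\gamma(t)}+t\psi(\xi)-z^\top\xi .
\]
By strong convexity, for all $\xi\in\bbR^d$,
\begin{equation}
\label{eq:growth}
F_t(z;\xi)\ge F_t(z;\pi_t(z))+\frac{\|\xi-\pi_t(z)\|^2}{2\gamma(t)} .
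\end{equation}
Adding the instances $(z,\pi_t(z'))$ and $(z',\pi_t(z))$ of \eqref{eq:growth} shows that $\pi_t$ is $\gamma(t)$-Lipschitz.

The next observation is needed only for statements about individual nodes. If $t>0$ and $\theta=\pi_t(z)$, then $z=\theta/\gamma(t)+tv$ for some $v\in\partial\psi(\theta)$. As $v^\top\theta\ge\psi(\theta)\ge0$, both summands have norm at most $\|z\|$. In particular,
\begin{equation}
\label{eq:lip}
R_n(\theta)\le R_n(\xi)+\big(L_f+\|z\|/t\big)\|\theta-\xi\|\qquad\text{for all }\xi\in\bbR^d .
\end{equation}

\section{Pairwise Gossip Dual Averaging}
\label{sec:main}

\subsection{Synchronous Setting}
\label{sec:sync}

\begin{algorithm}[t]
\caption{Synchronous gossip dual averaging \citep{Colin2016}}
\label{alg:sync}
\begin{algorithmic}[1]
\STATE Set $z_k(1)=\theta_k(1)=0$ and $y_k=x_k$ for all $k\in[n]$
\FOR{$t=1,\dots,T$}
\STATE Draw $(a,b)\in E$, which defines $W_t$, and exchange $y_a$ and $y_b$
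\STATE $d_k(t)=-\nabla f(\theta_k(t);x_k,y_k)$ for all $k$
\STATE $z(t+1)=W_tz(t)+d(t)$
\STATE $\theta_k(t+1)=\pi_t(z_k(t+1))$ for all $k$
\ENDFOR
\STATE Node $k$ returns $\bar\theta_k(T)=\frac1T\sum_{t=1}^T\theta_k(t)$
\end{algorithmic}
\end{algorithm}

The method is recalled in Algorithm~\ref{alg:sync}. The exact descent direction, the bias and the virtual iterate are
\[
g_k(t)=-\nabla f_k(\theta_k(t)),\qquad
\epsilon_k(t)=d_k(t)-g_k(t),\qquad
\omega(t)=\pi_{t-1}(\bar z^n(t)).
\]
We index $\omega(t)$ in the same way as $\theta_k(t)$. The minus signs in $d_k$ and $g_k$ are absent from the original text, where the iteration would ascend. With them, the bias term has the sign printed there. Replacing $g_k(t)$ by an estimate of it that is unbiased given the past does not change the bounds below.

\begin{theorem}
\label{thm:main}
For $T\ge2$, let
\[
\left\{
\begin{aligned}
C_1(T)&=\frac{\|\theta^*\|^2}{2T\gamma(T)}+\frac{L_f^2}{2T}\sum_{t=1}^{T-1}\gamma(t),\\
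C_2(T)&=\frac{3L_f^2}{T(1-\sqrt\lambda)}\sum_{t=1}^{T-1}\gamma(t),\\
C_3(T)&=\frac1T\sum_{t=1}^{T-1}\bbE\big[(\omega(t)-\theta^*)^\top\bar\epsilon^n(t)\big].
\end{aligned}
\right.
\]
The outputs of Algorithm~\ref{alg:sync} satisfy
\begin{align}
\frac1n\sum_{i=1}^n\bbE\big[R_n(\bar\theta_i(T))\big]-R_n(\theta^*)&\le C_1(T)+C_2(T)+C_3(T),\label{eq:avg}\\
\bbE\Big[\max_{i\in[n]}R_n(\bar\theta_i(T))\Big]-R_n(\theta^*)&\le C_1(T)+(3+\log n)\,C_2(T)+C_3(T).\label{eq:max}
\end{align}
\end{theorem}

The proof rests on one lemma. Write $\Psi(t)=\bbE[\frac1n\sum_k\psi(\theta_k(t))]$ and
\[
A(t)=\Psi(t)-\psi(\theta^*)+\ip{W_td(t)}{\theta^*-\theta(t)}+\frac{\nn{\theta(t)-W_t\theta(t)}^2}{2\gamma(t-1)} .
\]
The last term is the gain due to gossip. When $t$ is fixed, we drop it from the arrays and write $\gamma=\gamma(t-1)$.

\begin{lemma}
\label{lem:potential}
Whatever directions with $\|d_k(t)\|\le L_f$ are used in Algorithm~\ref{alg:sync},
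\[
\sum_{t=1}^TA(t)\le\frac{\|\theta^*\|^2}{2\gamma(T)}+\frac{L_f^2}2\sum_{t=0}^{T-1}\gamma(t).
\]
\end{lemma}

\begin{proof}
The potential is $M(t)=\bbE[\frac1n\sum_kF_{t-1}(z_k(t);\theta_k(t))]$, and $M(1)=0$. Fix $t$ and let $\theta^+=\theta(t+1)$. Since $F_{t-1}$ is affine in $z$ and $\gamma(t)\le\gamma$,
\[
F_t(z_k(t+1);\theta_k^+)\ge\psi(\theta_k^+)-d_k^\top\theta_k^++\sum_l(W_t)_{kl}\,F_{t-1}(z_l;\theta_k^+).
\]
By \eqref{eq:growth}, $F_{t-1}(z_l;\theta_k^+)\ge F_{t-1}(z_l;\theta_l)+\|\theta_k^+-\theta_l\|^2/(2\gamma)$. Average over $k$, take expectations and use \eqref{eq:pyth}:
\begin{align*}
M(t+1)-M(t)
&\ge\Psi(t+1)-\ip d{\theta^+}+\frac{\nn{\theta^+-W_t\theta}^2+\nn{\theta-W_t\theta}^2}{2\gamma}\\
&\ge\Psi(t+1)-\ip{W_td}{\theta}-\frac{\gamma L_f^2}2+\frac{\nn{\theta-W_t\theta}^2}{2\gamma}.
\end{align*}
The second line is Young's inequality for $\ip d{\theta^+-W_t\theta}$. On the other hand, each minimum is at most the value at $\theta^*$, and $W_t$ preserves means, so
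\[
M(T+1)\le\frac{\|\theta^*\|^2}{2\gamma(T)}+T\psi(\theta^*)-\sum_{t=1}^T\ip{W_td(t)}{\theta^*}.
\]
Sum the increments and use $\Psi(1)=0\le\Psi(T+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement does not involve $d(T)$, so we may replace it by $g(T)$, which makes $\epsilon(T)=0$.

\smallskip
\emph{Average over the nodes.} Let $\Delta(t)=\frac1n\sum_i\bbE[R_n(\theta_i(t))]-R_n(\theta^*)$. As $f_k$ is convex and Lipschitz,
\begin{equation}
\label{eq:convex}
f_k(\theta_i)-f_k(\theta^*)\le g_k^\top(\theta^*-\theta_k)+L_f\|\theta_i-\theta_k\| .
\end{equation}
We average over $i$ and $k$ and take expectations. By the Cauchy--Schwarz inequality, \eqref{eq:gap} and Young's inequality, the last term contributes at most
\[
\sqrt2L_f\nn{\theta-\bar\theta^n}\le\frac{\nn{\theta-W_t\theta}^2}{2\gamma}+\frac{\gamma L_f^2}{1-\lambda}.
\]
The first term on the right is the gain in $A(t)$. Therefore
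\begin{equation}
\label{eq:step}
\Delta(t)\le A(t)+\frac{\gamma L_f^2}{1-\lambda}+\ip{W_td-g}{\theta-\theta^*}.
\end{equation}

It remains to express the last term through $\omega$. By \eqref{eq:gap}, $\sigma(t)=\nn{z(t)-\bar z^n(t)}$ satisfies $\sigma(t+1)\le\sqrt\lambda\,\sigma(t)+L_f$. Thus $\sigma(t)\le\kappa L_f$, and $\nn{\theta-\omega}\le\gamma\kappa L_f$. The array $W_td-g$ has mean $\bar\epsilon^n$ and norm at most $2L_f$, so
\begin{equation}
\label{eq:bias}
\ip{W_td-g}{\theta-\theta^*}\le\bbE\big[(\omega-\theta^*)^\top\bar\epsilon^n\big]+2\gamma\kappa L_f^2 .
\end{equation}
At $t=1$ we have $\theta=\omega=0$, and the terms in $L_f^2$ can be omitted from \eqref{eq:step} and \eqref{eq:bias}. Summing over $t$, with Lemma~\ref{lem:potential} and $\gamma(0)\le\sum_{t=1}^{T-1}\gamma(t)$, gives
\[
\frac1T\sum_{t=1}^T\Delta(t)\le C_1(T)+\Big(\frac12+\frac1{1-\lambda}+2\kappa\Big)\frac{L_f^2}T\sum_{t=1}^{T-1}\gamma(t)+C_3(T).
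\]
The bracket is at most $3\kappa$, because $\kappa-\frac1{1-\lambda}=\frac{\sqrt\lambda}{1-\lambda}\ge\frac12$. Convexity of $R_n$ now yields \eqref{eq:avg}.

\smallskip
\emph{Worst node.} Let $\diam u=\max_{i,k}\|u_i-u_k\|$. Since $\|z_i(t)\|\le(t-1)L_f$, inequality \eqref{eq:lip} gives
\begin{equation}
\label{eq:worst}
\max_iR_n(\theta_i(t))\le\frac1n\sum_kR_n(\theta_k(t))+2L_f\gamma(t-1)\diam z(t)
\end{equation}
for $t\ge2$. At $t=1$ this holds with $\diam z(1)=0$. The array $z(t)$ is the sum over $0\le s\le t-2$ of the arrays $u^s$ obtained from $d(t-1-s)$ by the next $s$ gossip steps. We always have $\diam u^s\le2L_f$. We also have $\bbE[\diam u^s]\le\sqrt{2n}\,\lambda^{s/2}L_f$, by \eqref{eq:gap} and $(\diam u)^2\le2\sum_k\|u_k-\bar u^n\|^2$. Use the first bound for $s<r=\lceil\frac\kappa2\log n\rceil$ and the second for $s\ge r$. As $\lambda^{r/2}\le e^{-r/\kappa}\le n^{-1/2}$ and $\kappa\ge2$,
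\[
\bbE[\diam z(t)]\le(2r+\sqrt2\,\kappa)L_f\le(3+\log n)\kappa L_f .
\]
Averaging \eqref{eq:worst} over $t$ thus adds at most $(2+\frac23\log n)C_2(T)$ to the previous bound, which proves \eqref{eq:max}.
\end{proof}

The right-hand side of \eqref{eq:avg} is that of \citet[Theorem~1]{Colin2016}. The next result, proved in Appendix~\ref{app:lower}, shows that it does not bound the error of every node, and that the factor in \eqref{eq:max} has the right order.

\begin{proposition}
\label{prop:lower}
For every large enough even $n$, there are a connected non-bipartite graph on $n$ nodes, a node $i$, and smooth convex $1$-Lipschitz losses on $\bbR$ with the following property. For $\psi=0$ and $\gamma\equiv1/2$, one has $C_3\equiv0$ and, for all large enough $T$,
\[
\bbE\big[R_n(\bar\theta_i(T))\big]-R_n(\theta^*)\ge\frac{\log n}{300}\,\big(C_1(T)+C_2(T)\big).
\]
\end{proposition}

\begin{remark}
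Our output $\bar\theta_k(T)$ is the average defined in the text of \citet{Colin2016}. Their pseudo-code averages $\theta_k(2),\dots,\theta_k(T+1)$ instead. For that output, Theorem~\ref{thm:main} holds with the three sums extended to $t=T$: run the proof with horizon $T+1$ and $\gamma(T+1)=\gamma(T)$, and discard $\Delta(1)\ge0$. Proposition~\ref{prop:lower} holds for both outputs.
\end{remark}

\subsection{Asynchronous Setting}
\label{sec:async}

Without a global clock, only the two ends of the drawn edge are updated, and each node estimates the time from its own activity. Let $\delta_k(t)$ indicate that $k$ lies on the edge drawn at iteration $t$. Let $p_k=\bbE[\delta_k(t)]$ and $m_k(t)=\sum_{s\le t}\delta_k(s)/p_k$. The asynchronous method keeps the recursion $z(t+1)=W_tz(t)+d(t)$, $z(1)=0$, with
\[
\tilde\theta_k(t)=\pi_{m_k(t-1)}(z_k(t)),
\qquad
d_k(t)=-\frac{\delta_k(t)}{p_k}\nabla f(\tilde\theta_k(t);x_k,y_k).
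\]
Its output, virtual iterate and bias are
\[
\hat\theta_i(T)=\frac1{m_i(T)}\sum_{t=1}^T\frac{\delta_i(t)}{p_i}\tilde\theta_i(t),
\qquad
\tilde\omega(t)=\pi_{m_i(t)}(\bar z^n(t)),
\qquad
\eta_k(t)=d_k(t)+\frac{\delta_k(t)}{p_k}\nabla f_k(\tilde\theta_k(t)),
\]
with $\hat\theta_i(T)=0$ if $m_i(T)=0$. Here we follow the analysis in \citet[Appendix~D]{Colin2016}, since two updates in their asynchronous pseudo-code each omit a summand.

\begin{theorem}
\label{thm:async}
Let $\gamma(t)=c\,t^{-1/2-\alpha}$ for real $t\ge1$, where $c>0$ and $0<\alpha<1/2$. There is a constant $C$, independent of $T$, such that for all $i\in[n]$ and $T\ge1$,
\[
\bbE\big[R_n(\hat\theta_i(T))\big]-R_n(\theta^*)\le C\max\big(T^{-\alpha},T^{\alpha-1/2}\big)+\frac1T\sum_{t=2}^T\bbE\big[(\tilde\omega(t)-\theta^*)^\top\bar\eta^n(t)\big].
\]
\end{theorem}

Appendix~\ref{app:async} derives this from the proof of Theorem~\ref{thm:main}.

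\begin{remark}
Theorem~2 of \citet{Colin2016} has $T^{-\alpha/2}$ in place of $T^{-\alpha}$. For the best choice of $\alpha$, the first term improves from $T^{-1/6}$ to $T^{-1/4}$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence bound for gossip dual averaging follows from the quadratic growth of the local problems and from the spectral gap, through one telescoping sum. It holds with the original constants for the average node, and the worst node costs a factor of order $\log n$ that cannot be avoided. The proof uses only that the directions are bounded and do not depend on future edges, so it applies to other ways of moving the observations as well. The size of the bias term is a separate question, for which we refer to \citet{Colin2026}.

\appendix

\section{Lower Bound for a Fixed Node}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
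By Friedman's theorem \citep{Friedman2008,Bordenave2020}, for every large enough even $n$ there is a simple $3$-regular graph on $n$ nodes whose adjacency eigenvalues, apart from one eigenvalue $3$, lie in $[-2.9,2.9]$. Such a graph is connected and non-bipartite, and $|E|=3n$. Hence $1-\lambda\ge1/(30n)$ and $\kappa\le60n$.

Fix a node $i$, let $r=\lfloor\log_2(n/6)\rfloor$, and let $S$ be the set of nodes at distance less than $r$ from $i$. Then $|S|\le3\cdot2^{r-1}\le n/4$. Take $x_k=k$ and
\[
f(\theta;x_k,x_l)=
\begin{cases}
-\theta&\text{if }k\in S,\\
\sqrt{1+\theta^2}&\text{otherwise.}
\end{cases}
\]
The loss ignores its last argument, so $\epsilon\equiv0$. Since $R_n(\theta)\ge|\theta|/2$, a minimizer exists, and $R_n(\theta^*)\le R_n(0)\le1$. Moreover,
\begin{equation}
\label{eq:limit}
\lim_{T\to\infty}\big(C_1(T)+C_2(T)\big)=\tfrac14+\tfrac32\kappa\le\tfrac14+90n .
\end{equation}

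Here $\theta_k(t)=z_k(t)/2$. By induction, all the $z_k(t)$ are non-negative. Indeed, if $z\ge0$ then $(W_tz)_k\ge z_k/2$, while $d_k=1$ on $S$ and $d_k\ge-\theta_k=-z_k/2$ outside $S$. Thus $u(t)=\bbE[z(t+1)]$ satisfies $u(0)=0$ and
\[
u_k(t)=1+\big(W(\cG)u(t-1)\big)_k\quad(k\in S),
\qquad
u_k(t)\ge0\quad(k\notin S).
\]
Let $\tau_k$ be the first time at which the Markov chain with transition matrix $W(\cG)$, started at $k$, is outside $S$. The numbers $\bbE[\min(\tau_k,t)]$ satisfy the same relations with equality, so $u_k(t)\ge\bbE[\min(\tau_k,t)]$ by induction. The chain moves with probability $1/n$ at each step and needs at least $r$ moves to leave $S$ from $i$. Hence $\bbE[\tau_i]\ge rn$, and
\[
\liminf_{T\to\infty}\bbE\big[R_n(\bar\theta_i(T))\big]-R_n(\theta^*)
\ge\liminf_{T\to\infty}\frac1{4T}\sum_{t=1}^T\bbE[z_i(t)]-1\ge\frac{rn}4-1 .
\]
Compare this with \eqref{eq:limit}. As $n\to\infty$, the ratio $(rn/4-1)/(1/4+90n)$ is equivalent to $\log n/(360\log2)$, and $360\log2<300$.
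\end{proof}

We have not optimized the constants, and this example contradicts the original bound only for very large $n$.

\section{Convergence Proof for the Asynchronous Setting}
\label{app:async}

\begin{proof}[Proof of Theorem~\ref{thm:async}]
We may assume $T\ge2$. Implied constants do not depend on $t$ or $T$. Let $K=L_f/\min_kp_k$, so that $\|d_k(t)\|\le K$ and $\|z_k(t)\|\le K(t-1)$. Let $\mathcal E_t$ be the event that $m_k(t-1)\ge t/2$ for all $k$. By Hoeffding's inequality, its complement has probability exponentially small in $t$.

Recall that $\|\pi_m(z)\|\le\gamma(m)\|z\|$. A local clock is either $0$, in which case the local iterate is $0$, or at least $1$. By \eqref{eq:lip} with $\xi=0$, the error $D(t)=R_n(\tilde\theta_i(t))-R_n(\theta^*)$ is therefore $O(t^2)$ always, and $O(t^{1/2-\alpha})$ on $\mathcal E_t$. All the variables below are likewise polynomially bounded, so the complement of $\mathcal E_t$ contributes exponentially little to their expectations.

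\smallskip
\emph{Changing the clock.} Let $t\ge2$, $s=t-1$ and $m\in\{m_k(t-1),m_k(t)\}$, and let $z$ be a random vector with $\|z\|\le Ks$. Write $z=\theta/\gamma(s)+sv$ with $\theta=\pi_s(z)$ and $v\in\partial\psi(\theta)$. On $\mathcal E_t$, we also have $\theta=\pi_m(z')$ for $z'=\theta/\gamma(m)+mv$. Both summands of $z$ have norm at most $Ks$, so
\[
\|z'-z\|\le Ks\big(|(m/s)^{1/2+\alpha}-1|+|m/s-1|\big)\le2K|m-s|.
\]
Since $\pi_m$ is $\gamma(m)$-Lipschitz and $\bbE[(m-s)^2]=O(t)$, we get
\begin{equation}
\label{eq:clock}
\bbE\|\pi_m(z)-\pi_{t-1}(z)\|=O(t^{-\alpha}).
\end{equation}

\smallskip
\emph{Reduction to the synchronous proof.} Set $\theta_k(t)=\pi_{t-1}(z_k(t))$ and $g_k(t)=-\nabla f_k(\tilde\theta_k(t))$, and define $\omega$, $\epsilon$ and $C_3$ from these as in Section~\ref{sec:sync}. The proof of Theorem~\ref{thm:main} applies with $K$ in place of $L_f$ and one change: the right-hand side of \eqref{eq:convex} gains the term $2K\|\theta_k-\tilde\theta_k\|$. By \eqref{eq:clock}, it gives
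\[
\frac1T\sum_{t=1}^T\bbE[R_n(\theta_i(t))]-R_n(\theta^*)\le C_3(T)+O\big(T^{-\alpha}+T^{\alpha-1/2}\big).
\]
On $\mathcal E_t$, \eqref{eq:lip} shows that $R_n(\tilde\theta_i(t))\le R_n(\theta_i(t))+3K\|\tilde\theta_i(t)-\theta_i(t)\|$. By \eqref{eq:clock} again, the same bound holds for $\frac1T\sum_t\bbE[D(t)]$.

\smallskip
\emph{Random weights.} Let $Y=\frac1T\sum_{t=1}^T\delta_i(t)D(t)/p_i\ge0$. As $\delta_i(t)$ is independent of $D(t)$, we have $\bbE[Y]=\frac1T\sum_t\bbE[D(t)]$. Also $\bbE[Y^2]^{1/2}=O(T^{1/2-\alpha})$. On $\mathcal E_T$, convexity gives
\[
R_n(\hat\theta_i(T))-R_n(\theta^*)\le\frac{T}{m_i(T)}\,Y\le Y+\frac{2|m_i(T)-T|}{T}\,Y .
\]
By the Cauchy--Schwarz inequality, the last term has expectation $O(T^{-\alpha})$. This proves the theorem with $C_3(T)$ as the bias term.

\smallskip
\emph{Form of the bias.} Given the edges drawn before $t$, the vector $\omega(t)$ is fixed and $\eta_k(t)-\epsilon_k(t)$ has mean zero. So $\epsilon$ can be replaced by $\eta$ in $C_3(T)$. As $\eta$ is bounded and $\|\omega(t)\|=O(t^{1/2-\alpha})$, shifting the range of summation to $2\le t\le T$ costs $O(T^{-1/2-\alpha})$. Finally, replacing $\omega$ by $\tilde\omega$ costs $O(T^{-\alpha})$ by \eqref{eq:clock}.
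\end{proof}

\end{document}
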